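# Sharp Rates and Finite Length for Cyclic Projections and the Reflection-Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of cyclic projections sweeps repeatedly through $N$ closed convex sets in Hilbert space. The reflection-projection method of Bauschke and Kruk begins each sweep with a reflection in one more set. We analyze both methods without regularity assumptions on the sets.

Whenever a projection sweep has a fixed point, the $k$th sweep moves the iterate by $O(N/k)$ times the initial distance to the fixed-point set. The standard theory gives only $o(k^{-1/2})$. If the sets intersect, the last iterate violates the constraints by $O(N/\sqrt k)$ times that distance. For large $k$, both bounds have the optimal worst-case order in $N$ and $k$. In Euclidean space, the sequence of iterates has finite length whenever a fixed point exists.

With one reflection, the iteration is always asymptotically 2-periodic, and its projection steps converge in norm. If a fixed point exists, averages of consecutive iterates converge weakly to one, which answers a question of Bauschke and Kruk. If the reflecting set is an obtuse cone and the problem is consistent, the rate $O(N/k)$ holds over two sweeps. Examples show that neither hypothesis can be dropped.

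**Key Words.** Convex feasibility problems, cyclic projections, inconsistent constraints, obtuse cones, rates of convergence, self-contracted sequences.

## 1. Introduction

In all that follows, $\mathbb X$ is a real Hilbert space and $K,C_1,\dots,C_N$ are nonempty closed convex subsets of $\mathbb X$. We write $P_i$ for the projector onto $C_i$ and $R_K=2P_K-I$ for the reflector of $K$. Bauschke and Kruk (Ref. 1) introduced the iteration

$$x_{k+1}:=Tx_k,\qquad T:=P_N\cdots P_1R_K .$$

One application of $T$ is called a sweep. The choice $K=\mathbb X$ gives the method of cyclic projections. We put $C:=K\cap C_1\cap\dots\cap C_N$ and, if $T$ has a fixed point,

$$\rho:=d(x_0,\operatorname{Fix}T).$$

Fixed points may exist even when $C=\emptyset$.

Ref. 1 proves convergence in Euclidean space when $K$ is an obtuse cone and $C\ne\emptyset$, but gives no rate. For two disjoint sets, it exhibits an oscillating orbit and asks whether the averages $(x_k+x_{k+1})/2$ converge (Remark 7.2). It also identifies the lack of a monotone quantity as the obstacle (Remark 7.3). A similar obstacle is present without reflections: for $N\ge3$, the limit cycles of cyclic projections are not the minimizers of any universal functional (Ref. 2).

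Our purpose is to show that sweeps nevertheless obey the quantitative laws of a convex gradient flow. The results are these.

(a) *Cyclic projections.* If $\operatorname{Fix}T\neq\emptyset$, then
$$\|x_k-x_{k+1}\|\le (N+1)\rho/k .$$
If $C\ne\emptyset$, then $\max_i d(x_k,C_i)\le (N+1)\rho\sqrt{2/k}$. For $N\geq3$ and large $k$, both worst-case bounds are optimal up to absolute constants.

(b) *One reflection, arbitrary sets.* We always have $\|x_k-x_{k+2}\|=o(k^{-1/2})$, and the $N$ projection steps converge in norm to vectors independent of $x_0$. Either $\|x_k\|\to\infty$, or $(x_{2k})$ and $(x_{2k+1})$ converge weakly and the midpoint of their limits is a fixed point.

(c) *Obtuse cones.* If $K$ is an obtuse cone and $C\neq\emptyset$, then $\|x_k-x_{k+2}\|\le19(N+1)\rho/k$. If either hypothesis is removed, the worst case over problems with a fixed point is of order $\rho/\sqrt k$ for fixed $N$.

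(d) *Finite length.* Let $\dim\mathbb X<\infty$. Then $\sum_k\|x_k-x_{k+1}\|$ under the first hypothesis of (a), and $\sum_k\|x_k-x_{k+2}\|$ under the hypotheses of (c), are at most $\rho$ times a constant depending only on $N$ and $\dim\mathbb X$.

The theory of averaged maps (Ref. 3) cannot give these results. It bounds the displacement by $o(k^{-1/2})$, and this exponent is optimal for that class (Ref. 4). The resulting bound for the constraint violation of the last iterate is of order $k^{-1/4}$; compare Ref. 5. With a reflection, $T$ need not be averaged at all.

To our knowledge, the rate $1/k$ was previously available in two situations. The first is where the iteration minimizes a convex function, as for one proximal map or two projectors (Refs. 4, 6); finite length is also known there (Ref. 7). The second is that of linear subspaces, where numerical ranges can be used (Refs. 8–11). Thus, (a) is a nonlinear counterpart of the Ritt property of products of orthogonal projections.

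For cyclic projections without fixed points, Bauschke (Ref. 12) proved that $x_k-x_{k+1}\to0$, and Kohlenbach (Ref. 13) obtained a polynomial rate. We find the optimal exponent. The limit vectors in (b) extend the difference vectors of Alwadani, Bauschke, Revalski, and Wang (Ref. 14), whose idea of constructing them by duality we follow.

Section 2 collects tools, and Section 3 compares two sweeps. Sections 4 and 5 treat the two methods. Finite length is proved in Section 6, sharpness is discussed in Section 7, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Nonexpansive Maps and Obtuse Cones

**Fact 2.1.** Let $S:\mathbb X\to\mathbb X$ be nonexpansive.

(i) If $w_k\rightharpoonup w$ and $w_k-Sw_k\to0$, then $Sw=w$.

(ii) If $\operatorname{Fix}S\ne\emptyset$ and $S^kx-S^{k+1}x\to0$, then $(S^kx)$ converges weakly to a point of $\operatorname{Fix}S$.

**Proof.** See Ref. 3, Chapters 4 and 5. □

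**Definition 2.1.** Obtuse Cone. A closed convex cone $K$ is called obtuse if it contains its dual cone $\{x:\langle x,w\rangle\ge0\ \ \forall w\in K\}$.

**Fact 2.2.** If $K$ is an obtuse cone, then $R_Kx\in K$ for all $x$.

**Proof.** As in Ref. 1, Lemma 2.1(v), $R_Kx$ is the sum of $P_Kx\in K$ and $P_Kx-x$, which lies in the dual cone. □

### 2.2. Self-Contracted Sequences

**Definition 2.2.** A sequence $(w_i)$ is self-contracted if $\|w_j-w_l\|\le\|w_i-w_l\|$ whenever $i\le j\le l$.

**Fact 2.3.** If $\dim\mathbb X<\infty$, there is a constant $c_{\mathbb X}$, depending only on the dimension, such that every self-contracted sequence satisfies
$$\sum_i\|w_i-w_{i+1}\|\le c_{\mathbb X}\operatorname{diam}\{w_i\}.$$

**Proof.** Apply the length estimate of Ref. 15, which does not require continuity, to a piecewise constant curve. See also Ref. 7. □

### 2.3. Real Sequences

For a real sequence, we write $\Delta a_k:=a_k-a_{k+1}$.

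**Lemma 2.1.** Let $(a_k)$ be nonnegative and nonincreasing, and let $(\phi_k)$ and $(c_k)$ be real sequences with
$$2a_k\le\Delta\phi_k+2c_k\sqrt{\Delta a_k},\qquad\forall k\ge0 .$$
Then, for all $n\ge1$ and $\lambda\in\mathbb R$:

(i) $n^2a_n\le\sum_{k<n}(\phi_k+c_k^2)-n\phi_n$.

(ii) $n^2a_n\le3\sum_{k\le n}(|\phi_k-\lambda|+c_k^2)$.

**Proof.** (i) Multiply the hypothesis by $k+1$ and use $2(k+1)c_k\sqrt{\Delta a_k}\le c_k^2+(k+1)^2\Delta a_k$. Since $(k+1)^2-2(k+1)\le k^2$, we obtain
$$(k+1)^2a_{k+1}-k^2a_k\le(k+1)\Delta\phi_k+c_k^2 .$$
Now sum over $k<n$.

(ii) Subtracting a constant from $(\phi_k)$ does not affect the hypothesis, so we may take $\lambda=0$. Adding (i) for the indices $1,\dots,n$ gives
$$\tfrac13n^3a_n\le\sum_{k\le n}(n-2k)\phi_k+\sum_{k<n}(n-k)c_k^2 .$$
Every coefficient on the right has modulus at most $n$. □

## 3. Sweeps and Gap Vectors

### 3.1. Setting

The proofs allow relaxed proximal maps at no extra cost. Let $f_0,\dots,f_N:\mathbb X\to(-\infty,+\infty]$ be convex, lower semicontinuous, proper, and bounded below. From now on, $P_ix$ denotes the minimizer of $f_i+\frac12\|\cdot-x\|^2$. Let $\alpha_0=2$ and $\alpha_1,\dots,\alpha_N\in(0,2)$, and put
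$$T_i:=I+\alpha_i(P_i-I),\qquad T:=T_N\cdots T_1T_0,\qquad \kappa:=\sum_{i=1}^N\frac{\alpha_i}{2-\alpha_i}.$$

We call $T$ *reflection-free* if $f_0=0$. The *set case* is that of Section 1: the $f_i$ are the indicator functions of $K,C_1,\dots,C_N$, and $\alpha_1=\dots=\alpha_N=1$. In the set case, $\kappa=N$.

Tuples in $\mathbb X^{N+1}$ are indexed by $0,\dots,N$. With $\delta_i:=(2-\alpha_i)/\alpha_i$, so that $\delta_0=0$, define
$$(Mu)_i:=\delta_iu_i+\sum_{j<i}u_j-\sum_{j>i}u_j,\qquad |u|^2:=\langle u,Mu\rangle=\sum_{i\ge1}\delta_i\|u_i\|^2 .$$
We also need the skew bilinear form
$$\omega(u,u'):=\sum_{1\le j<i\le N}\big(\langle u_i,u'_j\rangle-\langle u_j,u'_i\rangle\big).$$
The Cauchy–Schwarz inequality gives
$$\sum_{i\ge1}\|u_i\|\le\sqrt\kappa\,|u|,\qquad|\omega(u,u')|\le\kappa|u||u'|. \tag{1}$$
Write $g:=\sum_{i\ge0}u_i$ and $s:=\sum_{i\ge1}u_i$, and define $g',s'$ from $u'$ in the same way. Substituting $u_0=g-s$ and $u_0'=g'-s'$ yields
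$$\langle u,Mu'\rangle=\sum_{i\ge1}\delta_i\langle u_i,u_i'\rangle+\omega(u,u')+\langle s,g'\rangle-\langle g,s'\rangle. \tag{2}$$

**Definition 3.1.** Steps of a Sweep. Given $x\in\mathbb X$, set $\xi_0:=x$ and
$$p_i:=P_i\xi_i,\qquad y_i:=\alpha_i(\xi_i-p_i),\qquad\xi_{i+1}:=\xi_i-y_i\qquad(0\le i\le N).$$
The vectors $y_i$ are the steps of the sweep from $x$.

Let $\Psi(c):=\sum_i\alpha_if_i(c_i)$, with conjugate $\Psi^*$. The definition gives
$$y\in\partial\Psi(p),\qquad\sum_iy_i=x-Tx,\qquad 2p_i=x+Tx-(My)_i. \tag{3}$$

### 3.2. Gap Vectors

Let $\mathbb Y:=\{y\in\mathbb X^{N+1}:\sum_iy_i=0\}$. Its orthogonal complement consists of the constant tuples. By (1), $|\cdot|$ is an equivalent norm on $\mathbb Y$.

**Definition 3.2.** Gap Tuple. Let $\bar y\in\mathbb Y$ satisfy $\Psi^*(\bar y)<\infty$, and put
$$\beta(c):=2\big(\Psi(c)+\Psi^*(\bar y)-\langle\bar y,c\rangle\big)\ge0 .$$
We call $\bar y$ a gap tuple if, for every $\varepsilon>0$, there are $c\in\mathbb X^{N+1}$ and $z\in\mathbb X$ with
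$$\beta(c)\le\varepsilon,\qquad\max_i\|2c_i-2z+(M\bar y)_i\|\le\varepsilon. \tag{4}$$

**Lemma 3.1.** There is exactly one gap tuple. If $Tz=z$, it is the tuple of steps of the sweep from $z$.

**Proof.** For $w\in\mathbb Y$, let $\psi(w):=\inf\{\Psi(c):P_{\mathbb Y}c=w\}$. This function is convex, proper, and bounded below. Its conjugate is $\psi^*=\Psi^*|_{\mathbb Y}$, and $\psi^{**}$ is its lower semicontinuous hull.

The operator $\partial\psi^*+\frac12P_{\mathbb Y}M$ on $\mathbb Y$ is maximally monotone and strongly monotone, so it has a zero $\bar y$ (Ref. 3, Chapters 23 and 25). Thus, $w:=-\frac12P_{\mathbb Y}M\bar y$ satisfies $\psi^{**}(w)+\Psi^*(\bar y)=\langle\bar y,w\rangle$. Choose tuples $c^\nu$ with $P_{\mathbb Y}c^\nu\to w$ and $\Psi(c^\nu)\to\psi^{**}(w)$. Then $\beta(c^\nu)\to0$ and $P_{\mathbb Y}(2c^\nu+M\bar y)\to0$, which gives (4).

Let $\tilde y$ be a second gap tuple, and let $c,\tilde c$ be the respective tuples in (4). The Fenchel–Young inequality gives $\langle\bar y-\tilde y,c-\tilde c\rangle\ge-\varepsilon$. By (4), the left side equals $-\frac12|\bar y-\tilde y|^2+O(\varepsilon)$. Hence, $\bar y=\tilde y$.

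If $Tz=z$, then (3) shows that the steps from $z$ satisfy (4) with $c=p$ and $\varepsilon=0$. □

**Example 3.1.** Consider the set case.

(i) If $C\ne\emptyset$, then $\bar y=0$. Hence, $\operatorname{Fix}T=C$, and $\beta(p)=0$ for every sweep.

(ii) Let $N=1$, and let $v$ be the element of least norm in the closure of $K-C_1$. Then $\bar y=(-2v,2v)$. Indeed, $\Psi^*(\bar y)=-2\|v\|^2$ and $M\bar y=(-2v,0)$. So (4) holds with $z=c_1$ for any $c\in K\times C_1$ such that $c_0-c_1$ is close enough to $v$.

### 3.3. Comparison of Sweeps

For the sweep from $x$, we use the notation
$$u:=y-\bar y,\qquad\beta:=\beta(p),\qquad e:=|u|^2+\beta ,$$
and we call $e$ the *error* at $x$. The vectors $g$ and $s$ are formed from $u$ as above, so $g=x-Tx$. Primes refer to the sweep from $x'$. If $T$ is reflection-free, then $y_0=\bar y_0=0$, and hence $g=s$.

**Lemma 3.2.** For all $x,x'\in\mathbb X$:

(i) $\langle g,\,x+Tx-x'-Tx'\rangle\ge\langle u,M(u-u')\rangle+\beta-\beta'$.

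(ii) $\|x-x'\|^2-\|Tx-Tx'\|^2\ge|u-u'|^2$.

(iii) If $Tz=z$, then $e\le\|x-z\|^2-\|Tx-z\|^2$.

(iv) For each $\varepsilon>0$, there is $z\in\mathbb X$, independent of $x$, such that
$$\tfrac12e\le\|x-z\|^2-\|Tx-z\|^2+\varepsilon(1+\|g\|)+2\kappa\varepsilon^2 .$$

**Proof.** Since $y\in\partial\Psi(p)$, every tuple $c$ satisfies
$$2\langle u,p-c\rangle\ge\beta-\beta(c). \tag{5}$$

(i) Take $c=p'$ and use (3).

(ii) Add (i) to the inequality obtained by interchanging $x$ and $x'$.

(iii) Take $x'=z$ in (i). Then $u'=0$ and $\beta'=0$.

(iv) Choose $c,z$ as in (4). By (3) and (5),
$$e\le\|x-z\|^2-\|Tx-z\|^2+\varepsilon+\varepsilon\sum_{i\ge0}\|u_i\| .$$
By (1), the sum is at most $\|g\|+2\sqrt\kappa|u|$. Finally, $2\varepsilon\sqrt\kappa|u|\le\frac12e+2\kappa\varepsilon^2$. □

Item (ii) is the familiar nonexpansiveness estimate. The new rates come from keeping its one-sided half (i).

Along the orbit $x_k=T^kx_0$, we write $y^k,u^k,g_k,s_k,\beta_k,e_k$ for the quantities of the sweep from $x_k$. We also set
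$$h_k:=x_k-x_{k+2}=g_k+g_{k+1},\quad G_k:=\|g_k\|^2,\quad H_k:=\|h_k\|^2,\quad\omega_k:=\omega(u^{k+1},u^k).$$

**Lemma 3.3.**

(i) $|u^k-u^{k+1}|^2\le\Delta G_k$ and $|u^k-u^{k+2}|^2\le\Delta H_k$. In particular, $(G_k)$ and $(H_k)$ are nonincreasing.

(ii) $|\omega_k|\le\kappa|u^k|\sqrt{\Delta G_k}$ and $|\omega_k+\omega_{k+1}|\le\kappa|u^{k+1}|\sqrt{\Delta H_k}$.

(iii) $\frac1n\sum_{k<n}e_k\to0$.

(iv) If $\operatorname{Fix}T\ne\emptyset$, the orbit lies in a ball of radius $\rho$, and
$$\sum_ke_k\le\rho^2,\qquad e_k\le2\rho\min\{\|g_k\|,\|h_k\|\}.$$

(v) $\frac12H_k\le\Delta\big(\frac12G_k+\frac12|u^k|^2+\beta_k\big)+\omega_k+\langle s_{k+1},g_k\rangle-\langle g_{k+1},s_k\rangle$.

**Proof.** (i) Apply Lemma 3.2(ii).

(ii) Since $\omega$ is skew,
$$\omega_k=\omega(u^{k+1}-u^k,u^k),\qquad\omega_k+\omega_{k+1}=\omega(u^{k+1},u^k-u^{k+2}).$$
Use (1) and (i).

(iii) Average Lemma 3.2(iv) along the orbit, using $\|g_k\|\le\|g_0\|$. Let $n\to\infty$, and then let $\varepsilon\to0$.

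(iv) Let $z$ be the fixed point nearest to $x_0$. By Lemma 3.2(iii), $\|x_k-z\|$ is nonincreasing and $\sum_ke_k\le\rho^2$. For $q=1,2$, it follows that
$$e_k\le\|x_k-z\|^2-\|x_{k+q}-z\|^2\le2\rho\|x_k-x_{k+q}\|.$$

(v) Lemma 3.2(i), with $x=x_{k+1}$ and $x'=x_k$, reads
$$\langle g_{k+1},h_k\rangle\le\langle u^{k+1},Mu^k\rangle-|u^{k+1}|^2+\Delta\beta_k .$$
The left side equals $\frac12H_k-\frac12\Delta G_k$. Expand the right side by (2), and bound the symmetric term by $\frac12(|u^k|^2+|u^{k+1}|^2)$. □

## 4. Method of Cyclic Projections

**Theorem 4.1.** Suppose that $T$ is reflection-free. Then, for all $n\ge1$,
$$n^2\|x_n-x_{n+1}\|^2\le(\kappa+1)^2\sum_{k<n}e_k. \tag{6}$$
In particular, $\|x_n-x_{n+1}\|=o(n^{-1/2})$. If $\operatorname{Fix}T\ne\emptyset$, then
$$\|x_n-x_{n+1}\|\le\frac{(\kappa+1)\rho}{n},\qquad e_n\le\frac{2(\kappa+1)\rho^2}{n},\qquad n\|x_n-x_{n+1}\|\to0 .$$

**Proof.** Step 1. A recursion for $G_k$. Since $g_k=s_k$, the last two terms in Lemma 3.3(v) cancel. Moreover, (1) and Lemma 3.3(i) give
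$$G_k\le\kappa|u^k|^2,\qquad\|g_k-g_{k+1}\|^2\le\kappa\Delta G_k .$$
By the parallelogram law, $H_k\ge4G_k-(2+\kappa)\Delta G_k$. Lemma 3.3(ii) and (v) now yield
$$2G_k\le\Delta\phi_k+\kappa|u^k|\sqrt{\Delta G_k},\qquad\phi_k:=\tfrac{3+\kappa}2G_k+\tfrac12|u^k|^2+\beta_k\ge0 .$$

Step 2. Inequality (6) holds. Apply Lemma 2.1(i) with $c_k=\kappa|u^k|/2$, and note that
$$\phi_k+c_k^2\le\big(\tfrac34\kappa^2+\tfrac32\kappa+\tfrac12\big)|u^k|^2+\beta_k\le(\kappa+1)^2e_k .$$

Final Step. The estimate $o(n^{-1/2})$ and the two explicit bounds follow from Lemma 3.3(iii) and (iv). For the last claim, apply (6) to the orbit starting at $x_{\lfloor n/2\rfloor}$, and use that the tails of $\sum_ke_k$ tend to zero. □

**Corollary 4.1.** Suppose that $T$ is reflection-free and $\operatorname{Fix}T\ne\emptyset$. Put $r_k:=d(x_k,\operatorname{Fix}T)$.

(i) In the set case with $C\ne\emptyset$, we have $\max_id(x_n,C_i)\le(N+1)\rho\sqrt{2/n}$.

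(ii) $x_n-\frac1n\sum_{k<n}x_k\to0$. Thus, the iterates converge in norm if and only if their Cesàro means do.

(iii) Suppose that $r_k\le\mu\|x_k-Tx_k\|^\gamma$ for all $k$, where $\mu>0$ and $0<\gamma\le1$. If $\gamma=1$, then $r_k$ is at least halved every $\lceil2\mu(\kappa+1)\rceil$ sweeps. If $\gamma<1$, then $r_n=O(n^{-\gamma/(1-\gamma)})$.

**Proof.** (i) We have $d(x_n,C_i)\le\sum_{j\ge1}\|y_j^n\|\le\sqrt{Ne_n}$.

(ii) The difference equals $-\frac1n\sum_{k<n}(k+1)g_k$, and $(k+1)g_k\to0$.

(iii) Restarting Theorem 4.1 at $x_k$ gives $r_{k+n}\le\mu((\kappa+1)r_k/n)^\gamma$. This settles the case $\gamma=1$. For $\gamma<1$, put $\theta:=\gamma/(1-\gamma)$ and $t_j:=2^{j\theta}r_{2^j}$. Then $t_{j+1}\le2^\theta\mu(\kappa+1)^\gamma t_j^\gamma$, so $(t_j)$ is bounded. Since $(r_k)$ is nonincreasing, the claim follows. □

**Remark 4.1.**

(i) The exponent in Corollary 4.1(iii) is twice the one that the same error bound yields for general averaged maps (Ref. 16).

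(ii) Ref. 17 gives alternating projection sequences whose Cesàro means do not converge in norm. By Corollary 4.1(ii), every bounded cyclic projection sequence that fails to converge in norm has this property.

(iii) Let $\varphi$ be convex and bounded below, with an $L$-Lipschitz gradient. Then $I-\nabla\varphi/L$ is a proximal map of the kind allowed here (Ref. 3, Theorem 18.15). A gradient step of size $t$ is therefore a factor $T_i$ with $\alpha_i=tL$. Thus, Theorem 4.1 covers the cyclic incremental gradient method with a constant step size below $2/L$.

## 5. Method of Reflection-Projection

A reflection may keep $G_k$ away from zero, so we work with $H_k$ instead. Define
$$\Phi_k:=(\kappa+\tfrac12)G_k+\tfrac12|u^k|^2+\langle s_k,g_k\rangle+\beta_k .$$
Since $|\langle s_k,g_k\rangle|\le\sqrt{\kappa G_k}\,|u^k|\le\frac\kappa2G_k+\frac12|u^k|^2$, we have
$$0\le\Phi_k\le\tfrac{3\kappa+1}2G_k+e_k. \tag{7}$$

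**Lemma 5.1.** For all $k\ge0$, $n\ge1$, and $\lambda\in\mathbb R$,
$$\tfrac14H_k\le\Delta\Phi_k+\omega_k, \tag{8}$$
$$n^2H_n\le24\sum_{k\le n}|\Phi_k-\lambda|+12\kappa(\kappa+1)\sum_{k\le n+1}e_k. \tag{9}$$

**Proof.** The last two terms in Lemma 3.3(v) add up to
$$\langle s_{k+1}-s_k,h_k\rangle+\Delta\langle s_k,g_k\rangle .$$
The first summand is at most $\frac14H_k+\|s_k-s_{k+1}\|^2\le\frac14H_k+\kappa\Delta G_k$. This proves (8).

Multiply (8) by $8$ and write $8\omega_k=4\Delta\omega_k+4(\omega_k+\omega_{k+1})$. By Lemma 3.3(ii),
$$2H_k\le\Delta(8\Phi_k+4\omega_k)+4\kappa|u^{k+1}|\sqrt{\Delta H_k}.$$
Apply Lemma 2.1(ii) with $c_k=2\kappa|u^{k+1}|$ and the constant $8\lambda$. Since $4|\omega_k|\le2\kappa(e_k+e_{k+1})$ by (1), we obtain (9). □

### 5.1. Arbitrary Constraints

**Theorem 5.1.** In the setting of Section 3, every orbit has the following properties.

(i) $\|x_k-x_{k+2}\|=o(k^{-1/2})$.

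(ii) $y_i^k\to\bar y_i$ for $1\le i\le N$, and $\frac12(y_0^k+y_0^{k+1})\to\bar y_0$, all in norm.

(iii) If $\operatorname{Fix}T=\emptyset$, then $\|x_k\|\to\infty$.

(iv) If $\operatorname{Fix}T\ne\emptyset$, then $x_{2k}\rightharpoonup a$ and $x_{2k+1}\rightharpoonup b$, where $a,b\in\operatorname{Fix}T^2$ and $\frac12(a+b)\in\operatorname{Fix}T$. Moreover,
$$\|x_k-x_{k+2}\|\le6\rho\sqrt{(\kappa+1)/(k+1)} .$$

**Proof.** Step 1. Item (i) holds. Let $G_\infty:=\lim G_k$ and $\lambda:=(\kappa+\frac12)G_\infty$. Then
$$|\Phi_k-\lambda|\le(\kappa+\tfrac12)(G_k-G_\infty)+e_k+\sqrt{\kappa G_0e_k}.$$
By Lemma 3.3(iii) and the Cauchy–Schwarz inequality, the Cesàro means of the right side tend to zero. Hence, (9) gives $nH_n\to0$.

Step 2. Item (ii) holds. Step 1 implies that $\|x_k\|=o(\sqrt k)$. Fix $\varepsilon>0$, and add the inequalities of Lemma 3.2(iv) at $x_k$ and $x_{k+1}$. This gives
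$$\tfrac12e_k\le\|h_k\|\big(\|x_k-z\|+\|x_{k+2}-z\|\big)+2\varepsilon(1+\|g_0\|)+4\kappa\varepsilon^2 .$$
The first term on the right tends to zero, and $\varepsilon$ is arbitrary. So $e_k\to0$, and hence $u_i^k\to0$ for $i\ge1$. Consequently, $u_0^k+u_0^{k+1}=h_k-s_k-s_{k+1}\to0$.

Step 3. The midpoints $m_k:=\frac12(x_k+x_{k+1})$ satisfy $m_k-Tm_k\to0$. The point $Tm_k$ lies within $\frac12\sqrt{G_k}$ of both $x_{k+1}$ and $x_{k+2}$. The parallelogram law gives $\|Tm_k-m_{k+1}\|^2\le\frac14\Delta G_k\to0$. Also, $m_k-m_{k+1}=\frac12h_k\to0$.

Step 4. The convergence statements hold. By Step 3 and Fact 2.1(i), every weak cluster point of $(m_k)$ lies in $\operatorname{Fix}T$. Since $(x_k-m_k)$ is bounded, (iii) follows. If $\operatorname{Fix}T\ne\emptyset$, then Fact 2.1(ii), applied to $T^2$, provides $a$ and $b$. Their midpoint is the weak limit of $(m_k)$, so it is a fixed point.

Final Step. The bound in (iv) holds. Sum (8), and use (7), Lemma 3.3(ii) and (iv), and $G_0\le4\rho^2$:
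$$\tfrac14\sum_kH_k\le\Phi_0+\kappa\rho\sqrt{G_0}\le(8\kappa+3)\rho^2 .$$
Since $(H_k)$ is nonincreasing, $(k+1)H_k\le36(\kappa+1)\rho^2$. □

**Remark 5.1.**

(i) Consider the set case with $N=1$ in Euclidean space. Then $\operatorname{Fix}T$ consists of the points of $C_1$ nearest to $K$ (Ref. 1, Lemma 7.1). Thus, Theorem 5.1(iv) answers Remark 7.2 of Ref. 1 affirmatively, and it identifies the limiting oscillation as well.

(ii) In the same situation, Example 3.1(ii) and Theorem 5.1(ii) give $R_Kx_k-x_{k+1}\to2v$, whether or not the gap is attained. The gap estimate in Ref. 1, Remark 7.5, is therefore also valid for semidefinite problems, where attainment can fail.

(iii) A second reflection cannot be admitted. The reflections in two lines of the plane compose to a rotation through an arbitrary angle.

### 5.2. Consistent Constraints with an Obtuse Cone

**Theorem 5.2.** In the set case, suppose that $K$ is an obtuse cone and $C\neq\emptyset$. Then, for all $n\ge1$, the point $R_Kx_n$ lies in $K$, and
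$$\|x_n-x_{n+2}\|\le\frac{19(N+1)\rho}{n},\qquad\max_id(R_Kx_n,C_i)\le\frac{7(N+1)\rho}{\sqrt n}.$$

**Proof.** Here, $\bar y=0$ and $x_{k+1}=R_Kx_k-s_k$. By Fact 2.2, $d(x_{k+1},K)\le\|s_k\|$. Therefore, $\|g_{k+1}\|\le2\|s_k\|+\|s_{k+1}\|$. Minkowski's inequality and (1) give
$$\sum_{k=1}^nG_k\le9N\sum_{k=0}^ne_k. \tag{10}$$
On the other hand, (7) and (9) with $\lambda=0$ give
$$n^2H_n\le12(3N+1)\sum_{k\le n}G_k+12(N^2+N+2)\sum_{k\le n+1}e_k. \tag{11}$$
Inserting (10), $G_0\le4\rho^2$, and $\sum_ke_k\le\rho^2$, we find that
$$n^2H_n\le(336N^2+264N+72)\rho^2\le19^2(N+1)^2\rho^2 .$$
Finally, $d^2(R_Kx_n,C_i)\le Ne_n\le2N\rho\|h_n\|$ by Lemma 3.3(iv). □

## 6. Finite Length

The next lemma transfers Fact 2.3 to sequences that are only required to approach points of much smaller error.

**Lemma 6.1.** Let $\dim\mathbb X<\infty$, $\Lambda\ge1$, and $\Gamma>0$. Let $(z_k)$ be a sequence in $\mathbb X$, and let $(e_k)$ and $(\ell_k)$ be nonnegative sequences with $e_k\to0$. Suppose that, for all $j,k\ge0$,
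$$\|z_k-z_j\|^2-\|z_{k+1}-z_j\|^2\ge\tfrac12e_k-\Lambda e_j, \tag{12}$$
$$\ell_{j+k}^2\le\Gamma e_j/(k+1). \tag{13}$$
Then $\sum_k\ell_k\le16\,c_{\mathbb X}\sqrt{\Gamma\Lambda}\,\operatorname{diam}\{z_k\}$.

**Proof.** Telescoping (12) alone gives
$$\sum_{k=j}^{j+n-1}e_k\le2\Lambda n\,e_j. \tag{14}$$
Put $\theta:=1/(4\Lambda)$ and $k_0:=0$. Let $k_{i+1}$ be the first $k>k_i$ with $e_k\le\theta e_{k_i}$. This index exists because $e_k\to0$, or by (14) if $e_{k_i}=0$.

Let $k<k_{i+1}$ and $l\ge i+2$. Then $e_k\ge\theta e_{k_i}$ and $e_{k_l}\le\theta^2e_{k_i}\le\theta e_k$. By (12),
$$\|z_k-z_{k_l}\|^2-\|z_{k+1}-z_{k_l}\|^2\ge\tfrac14e_k\ge\tfrac14\theta e_{k_i}. \tag{15}$$
In particular, the sequences $(z_{k_{2i}})_i$ and $(z_{k_{2i+1}})_i$ are self-contracted. With $D_i:=\|z_{k_i}-z_{k_{i+2}}\|$, Fact 2.3 yields $\sum_iD_i\le2c_{\mathbb X}\operatorname{diam}\{z_k\}$.

Summing (15) over $k_i\le k<k_{i+1}$, with $l=i+2$, gives $(k_{i+1}-k_i)e_{k_i}\le16\Lambda D_i^2$. By (13),
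$$\sum_{k_i\le k<k_{i+1}}\ell_k\le2\sqrt{\Gamma e_{k_i}(k_{i+1}-k_i)}\le8\sqrt{\Gamma\Lambda}\,D_i .$$
It remains to sum over $i$. □

**Theorem 6.1.** Suppose that $\dim\mathbb X<\infty$. There is a constant $c$, depending only on $\kappa$ and $\dim\mathbb X$, with the following properties.

(i) If $T$ is reflection-free and $\operatorname{Fix}T\ne\emptyset$, then $\sum_k\|x_k-x_{k+1}\|\le c\rho$.

(ii) Under the hypotheses of Theorem 5.2, $\sum_k\|x_k-x_{k+2}\|\le c\rho$.

**Proof.** (i) Put $\Lambda:=(1+2\kappa)^2$. Since $g=s$ and $g'=s'$, Lemma 3.2(i), (1), and (2) show that
$$\begin{aligned}\|x-x'\|^2-\|Tx-x'\|^2&=\langle g,x+Tx-x'-Tx'\rangle-\langle g,g'\rangle\\&\ge e-\beta'-(1+2\kappa)|u||u'|\\&\ge\tfrac12e-\Lambda e' .\end{aligned} \tag{16}$$
Thus, (12) and (14) hold for $z_k:=x_k$. Restarting (6) at $x_j$ and using (14), we get $G_{j+n}\le2(\kappa+1)^2\Lambda e_j/n$ for $n\geq1$. Also, $G_j\le\kappa e_j$. Hence, (13) holds with $\ell_k:=\|g_k\|$ and $\Gamma:=4(\kappa+1)^2\Lambda$. By Lemma 3.3(iv), $e_k\to0$ and the orbit has diameter at most $2\rho$. Lemma 6.1 completes the proof.

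(ii) Put $z_k:=R_Kx_k\in K$ and $Q:=P_N\cdots P_1$. The sweep $Q$ is reflection-free, its gap tuple is zero, and its error at $z_k$ equals $e_k$. Since $R_K$ is nonexpansive and fixes $z_j$,
$$\|z_{k+1}-z_j\|\le\|Qz_k-z_j\| .$$
Applying (16) to $Q$, we obtain (12) and (14) with $\Lambda=(1+2N)^2$.

Now restart (11) at $x_{j+1}$ and (10) at $x_j$. For $n\ge1$ and a constant $c'$ depending only on $N$, this gives
$$n^2H_{j+1+n}\le c'\sum_{k=j}^{j+n+2}e_k\le2c'\Lambda(n+3)e_j .$$
Likewise, $H_{j+1}\le4G_{j+1}\le36N(e_j+e_{j+1})\le144N\Lambda e_j$. So (13) holds for $\ell_k:=\|h_{k+1}\|$, with $\Gamma$ depending only on $N$. All $z_k$ lie within $\rho$ of $P_Cx_0$, and $\|h_0\|\le2\rho$. Lemma 6.1 applies again. □

**Remark 6.1.** Theorem 6.1 concerns the points reached after complete sweeps. The zigzag path through the individual projections can have infinite length, even for two intersecting sets; see Ref. 18.

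## 7. Sharpness of the Rates

**Example 7.1.** Dependence on $N$ and $k$. Let $N\ge3$. For every sufficiently large $k$, there are linear subspaces $C_1,\dots,C_N$ of a Euclidean space $K=\mathbb X$ and a starting point with $\rho>0$ such that
$$\max_id(x_k,C_i)\ge\frac{N\rho}{200\sqrt k},\qquad\min\{\|g_k\|,\|h_k\|\}\ge\frac{N\rho}{80000\,k}.$$

**Proof.** Step 1. Construction. We regard complex spaces as real ones. Put
$$\zeta:=\exp(2\pi\mathrm i/N),\quad\sigma:=N\sin(2\pi/N),\quad\tau:=\tan(\pi/N),\quad t:=1/(2\tau).$$
Then $N(1-\bar\zeta)=\sigma(\tau+\mathrm i)$, $0<\sigma\le2\pi$, and $\pi/N\le\tau\le6/N$.

On $\mathbb C^N$, let $\Omega:=\operatorname{diag}(1/N,2/N,\dots,1)$, and let $\Pi$ be the projector onto the span of $q:=N^{-1/2}(1,\dots,1)$. With $F:=\Pi/(4\pi\tau)$ and $\varepsilon:=t/(\sigma k)$, define
$$B_ja:=\big(\zeta^j(\Omega+F)^{1/2}a,\ \zeta^{-j}F^{1/2}a\big),\qquad C_j:=\{(a,\sqrt\varepsilon B_ja):a\in\mathbb C^N\}.$$
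Note that $B_0=B_N$. Projecting $(a,\sqrt\varepsilon B_{j-1}a)$ onto $C_j$ replaces $a$ by
$$(I+\varepsilon B_j^*B_j)^{-1}(I+\varepsilon B_j^*B_{j-1})a=a-\varepsilon B_j^*(B_j-B_{j-1})a+O(\varepsilon^2)\|a\| .$$
Moreover, $\sum_{j=1}^NB_j^*(B_j-B_{j-1})=\sigma L$, where
$$L:=A+\mathrm i\Omega,\qquad A:=\tau\Omega+\Pi/(2\pi).$$
Start from $x_0=(a_0,\sqrt\varepsilon B_Na_0)$. As $k\to\infty$, the first component of $x_k$ tends to $a_*:=\exp(-tL)a_0$.

Step 2. Choice of $a_0$. Let $\chi(r):=\exp(-rL^*)q$ and $\chi_0(r):=\exp(\mathrm ir\Omega)q$. Since $A$ is positive semidefinite,
$$\frac{d}{dr}\|\chi-\chi_0\|^2=-2\operatorname{Re}\langle A\chi,\chi-\chi_0\rangle\le\tfrac12\langle A\chi_0,\chi_0\rangle\le\frac\tau2+\frac1{4\pi}\Big|\frac1N\sum_{j=1}^N\exp(\mathrm ijr/N)\Big|^2 .$$
By Parseval's identity and symmetry, the last squared modulus has integral $\pi$ over $[0,\pi N]\supseteq[0,t]$. Hence, $\|\chi(t)-\chi_0(t)\|^2\le\frac12$, and so $\|\chi(t)\|>\frac14$. For $a_0:=\chi(t)/\|\chi(t)\|$, we get $\|\Pi a_*\|=\|\chi(t)\|>\frac14$.

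Final Step. Take $j=\lfloor N/2\rfloor$, so that $|1-\zeta^j|^2\ge3$. Then
$$\lim_{k\to\infty}k\,d^2(x_k,C_j)=\frac t\sigma\|(B_N-B_j)a_*\|^2\ge\frac{3}{128\pi\sigma\tau^2}\ge\frac{N^2}{3072\pi^2}>\frac{N^2}{200^2}.$$
Since $\rho\le\|x_0\|\to1$, the first claim follows. The second follows from $d^2(x_k,C_j)\le Ne_k$ and Lemma 3.3(iv). □

The whole space is an obtuse cone, so this example applies to Theorem 5.2 as well.

**Example 7.2.** Obtuseness and Consistency. For every $k\ge0$, the inequality
$$\|x_k-x_{k+2}\|\ge2\rho/\sqrt{k+1}>0$$
occurs in the set case, with $N=1$ and $\operatorname{Fix}T\ne\emptyset$, in each of the following situations:

(i) $K$ is a cone and $C\ne\emptyset$.

(ii) $K$ is an obtuse cone and $C=\emptyset$.

**Proof.** (i) Let $m:=k+1$, and let $b_0,\dots,b_{m-1}$ be an orthonormal basis of $\mathbb R^m$. For $0\le j\le m$, put
$$n_j:=(-1)^j\sum_{j\le i<m}b_i,\qquad q_j:=z+\sum_{j\le i<m}(-1)^ib_i .$$
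Since $n_0,\dots,n_{m-1}$ form a basis, we can choose $z$ so that $\langle n_j,q_j\rangle=0$ for all $j$. The number $\langle n_j,q_l-q_j\rangle$ equals $0$ for $l\le j$, and equals $0$ or $-1$ for $l>j$. Hence, all $q_l$ lie in the cone
$$K_0:=\{x:\langle n_j,x\rangle\le0\ \ \forall j\},$$
and $P_{K_0}(q_j+n_j)=q_j$.

Take $K=K_0$ and $C_1=\mathbb R^m$. Because $q_j-n_j=q_{j+1}+n_{j+1}$, the points $x_j:=q_j+n_j$ form an orbit. Here, $\rho=\|n_0\|=\sqrt m$ and $\|x_k-x_{k+2}\|=2\|n_k+n_{k+1}\|=2$.

(ii) In $\mathbb R^m\times\mathbb R$, take
$$K:=\{(x,r):d(x,K_0)\le r\},\qquad C_1:=\mathbb R^m\times\{-\sqrt m\}.$$
These sets are disjoint. The cone $K$ is obtuse because it contains the self-dual cone $\{(x,r):\|x\|\le r\}$.

For $(w,r)\in K$, we have $\langle n_j,w\rangle\le\|n_j\|\,d(w,K_0)\le\sqrt m\,r$. It follows that $P_K(x_j,-\sqrt m)=(q_j,0)$. Thus, $(x_j,-\sqrt m)$ is an orbit, and $(q_0,-\sqrt m)$ is a fixed point at distance $\sqrt m$ from its start. □

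Adding constraints equal to $\mathbb X$ extends this example to every $N$.

**Example 7.3.** Absence of Fixed Points. Let $\theta>0$ and $K=\mathbb R^2$. Let $C_1:=\{(t,r):t>0,\ r\ge t^{-\theta}\}$, and let $C_2$ be the horizontal axis. The iterates $(t_k,0)$ satisfy
$$t_{k+1}-t_k=\theta t_{k+1}^{-1-2\theta}.$$
Hence, $t_k\to\infty$ and $t_{k+1}^{2+2\theta}-t_k^{2+2\theta}\to\theta(2+2\theta)$. The displacements over one and two sweeps are therefore of exact order $k^{-(1+2\theta)/(2+2\theta)}$. Since $\theta$ is arbitrary, the exponent $1/2$ in the unconditional parts of Theorems 4.1 and 5.1 cannot be increased.

## 8. Conclusions

A sweep through convex sets differs from a descent step by a skew term, and this term is controlled by the decrease of the displacement along the orbit. For cyclic projections with a fixed point, this gives the optimal order $N/k$ and, in Euclidean space, finite length.

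With one reflection, the same argument over two sweeps shows that every orbit is asymptotically 2-periodic. For consistent problems, obtuseness bounds each reflection step by the preceding projection steps, and this restores the faster rate.

One rate remains undetermined. When a fixed point exists but neither Theorem 4.1 nor Theorem 5.2 applies, Lemma 3.3(iv) and Theorem 5.1 give $\|y_i^k-\bar y_i\|=O(k^{-1/4})$ for $i\ge1$. We have not shown that this exponent is optimal.

## References

1. Bauschke, H. H., and Kruk, S. G., *Reflection-Projection Method for Convex Feasibility Problems with an Obtuse Cone*, Journal of Optimization Theory and Applications, Vol. 120, pp. 503–531, 2004.
2. Baillon, J. B., Combettes, P. L., and Cominetti, R., *There Is No Variational Characterization of the Cycles in the Method of Periodic Projections*, Journal of Functional Analysis, Vol. 262, pp. 400–408, 2012.
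3. Bauschke, H. H., and Combettes, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd Edition, Springer, Cham, Switzerland, 2017.
4. Davis, D., and Yin, W., *Convergence Rate Analysis of Several Splitting Schemes*, Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, Cham, Switzerland, pp. 115–163, 2016.
5. Evron, I., Moroshko, E., Buzaglo, G., Khriesh, M., Marjieh, B., Srebro, N., and Soudry, D., *Continual Learning in Linear Classification on Separable Data*, Proceedings of the 40th International Conference on Machine Learning, 2023.
6. Brézis, H., and Lions, P. L., *Produits Infinis de Résolvantes*, Israel Journal of Mathematics, Vol. 29, pp. 329–345, 1978.
7. Böhm, A., and Daniilidis, A., *Ubiquitous Algorithms in Convex Optimization Generate Self-Contracted Sequences*, Journal of Convex Analysis, Vol. 29, pp. 119–128, 2022.
8. Delyon, B., and Delyon, F., *Generalization of von Neumann's Spectral Sets and Integral Representation of Operators*, Bulletin de la Société Mathématique de France, Vol. 127, pp. 25–41, 1999.
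9. Badea, C., and Seifert, D., *Ritt Operators and Convergence in the Method of Alternating Projections*, Journal of Approximation Theory, Vol. 205, pp. 133–148, 2016.
10. Reich, S., and Zalas, R., *Polynomial Estimates for the Method of Cyclic Projections in Hilbert Spaces*, Numerical Algorithms, Vol. 94, pp. 1217–1242, 2023.
11. Swartworth, W., Needell, D., Ward, R., Kong, M., and Jeong, H., *Nearly Optimal Bounds for Cyclic Forgetting*, Advances in Neural Information Processing Systems, Vol. 36, 2023.
12. Bauschke, H. H., *The Composition of Projections onto Closed Convex Sets in Hilbert Space Is Asymptotically Regular*, Proceedings of the American Mathematical Society, Vol. 131, pp. 141–146, 2003.
13. Kohlenbach, U., *A Polynomial Rate of Asymptotic Regularity for Compositions of Projections in Hilbert Space*, Foundations of Computational Mathematics, Vol. 19, pp. 83–99, 2019.
14. Alwadani, S., Bauschke, H. H., Revalski, J. P., and Wang, X., *The Difference Vectors for Convex Sets and a Resolution of the Geometry Conjecture*, Open Journal of Mathematical Optimization, Vol. 2, Article 5, 2021.
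15. Daniilidis, A., David, G., Durand-Cartagena, E., and Lemenant, A., *Rectifiability of Self-Contracted Curves in the Euclidean Space and Applications*, Journal of Geometric Analysis, Vol. 25, pp. 1211–1239, 2015.
16. Borwein, J. M., Li, G., and Tam, M. K., *Convergence Rate Analysis for Averaged Fixed Point Iterations in Common Fixed Point Problems*, SIAM Journal on Optimization, Vol. 27, pp. 1–33, 2017.
17. Bauschke, H. H., and Tung, T. T., *A Family of Alternating Projection Examples Whose Cesàro Means Fail to Converge Strongly*, Preprint, arXiv:2611.14829, 2026.
18. Bauschke, H. H., and Tung, T. T., *The Güntürk-Thao Theorem Revisited: Polyhedral Cones and Limiting Examples*, Preprint, arXiv:2601.07002, 2026.
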